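# Relaxation spectrum limits finite-time input discrimination in linear excitatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that must report a stimulus within a limited time can draw on its memory of earlier input. This memory is usually characterized by the largest eigenvalue of the connectivity, that is, by the distance to criticality. Here, we prove that discrimination is limited by the whole spectrum. We treat $N$ stochastic binary neurons with linear excitatory coupling (incoming weights sum to at most one), driven by stationary Poisson input of rate $h\le1$ per time step and observed for $T$ steps. For every topology and decoder, the Fisher information about $\ln h$ is at most $hN(T+\bar\tau)$, up to a squared logarithm multiplying $\bar\tau$. The time $\bar\tau$ is the relaxation time *averaged over all modes*, defined through singular values if the connectivity is not normal. On every fully driven vertex-transitive topology, a spike count attains this bound within one logarithm once the coupling strength is tuned. We also determine the largest dynamic range at a small Weber fraction that is compatible with given upper limits on the relaxation times. The formula has a sharp leading constant and an additive error logarithmic in network size and precision. Ranges far beyond $\ln(NT)$ require many near-critical modes.

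## Introduction

Weak stimuli deliver few events, and a short observation may contain none. Recurrent networks can compensate by keeping earlier events alive. Their memory grows as the largest eigenvalue $\lambda$ of the connectivity approaches one, where the dynamic range of the mean response is maximal [1,2].

The mean response, however, ignores fluctuations. Azizpour, Priesemann, Zierenberg and Levina introduced measures of discriminability for a finite observation time. For random networks read out through a noisy population rate, they found a subcritical optimum [3,4], and they pointed to the role of topology as an open problem. Related work shows that slowing down can cancel the gain of coupled receptors [5], and that heterogeneous, modular or low-dimensional networks can outperform a single random one [6–8]. These results concern particular architectures and readouts. They do not identify the property of a general connectivity that limits discrimination.

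In this work, we show that this property is the relaxation spectrum. We use the dynamics of Ref. [3], but allow any matrix $W=(w_{ij})$ with nonnegative entries and row sums at most one, including self-couplings. We call this a *linear network*. Neuron $i$ is activated recurrently with probability $\sum_jw_{ij}s_j(t-1)$. A subset of $N^{\rm in}$ neurons is also activated by independent Poisson spikes of rate $h$ per step. The network is stationary (see Methods).

The observer sees all spikes during $T\ge1$ steps. Our upper bounds therefore also hold for subsampled, averaged or noisy readouts of this raster. Let $I(h)$ be its Fisher information about $\theta=\ln h$. Let $\mathcal E(h,h')$ be the minimal error in deciding between two equally likely inputs, as in Ref. [3]. By the Cauchy–Schwarz inequality,

$$1-2\mathcal E(h,h')\le\frac12\int_{\ln h}^{\ln h'}\sqrt{I}\,d\theta ,\tag{1}$$

so a bound on $I$ also bounds the number of discriminable inputs. Uncoupled neurons have $I=N^{\rm in}Th^2/(e^h-1)\approx hN^{\rm in}T$.

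As a first step, we bound what recurrence can add to this value. Order the eigenvalues of $W$ by decreasing modulus and let $\tau_j=1/(1-|\lambda_j|^2)$ be their relaxation times. Using the Frobenius norm, define the *mean relaxation time*

$$\bar\tau(h)=\frac1N\sum_{s\ge0}e^{-2hs}\,\|W^s\|_F^2 .$$

For normal $W$, such as symmetric or circulant matrices, this equals $N^{-1}\sum_j(1-e^{-2h}|\lambda_j|^2)^{-1}$. It is then the average of the $\tau_j$, each capped at order $1/h$. We write $\ell=1+\ln\min(N,1/h)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every linear network, every $T$ and $0<h\le1$.*

*(a) In general,*
$$I(h)\le hN^{\rm in}T+C\ell^2\,hN\bar\tau(h).$$

*(b) Suppose $W=\lambda P$ with $P$ stochastic, and any two rows of $P^{t_{\rm mix}}$ are within total variation distance $1/2$, for some $t_{\rm mix}\ge1$. Then, for all $\lambda\in[0,1]$,*
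$$I(h)\le hN^{\rm in}T+C\,hN\,t_{\rm mix}\ln(eN)+15 .$$

In a normal network, the slowest mode thus enters with weight $1/N$, like any other mode. For non-normal networks, $\bar\tau$ cannot be replaced by the average of the $\tau_j$. A delay line of $N$ input neurons has only zero eigenvalues, yet for $h\ll1/N$ one snapshot carries $I\approx hN^2/2\approx hN\bar\tau$.

Part (b) applies to the networks of Ref. [3], in which each row of $P$ has $K$ entries $1/K$ placed uniformly and independently of the other rows. For fixed $K\ge2$, their worst-case mixing time is $(1+o(1))\ln N/\ln K$ with probability tending to one [9]. Hence, simultaneously for all $\lambda\le1$,

$$I(h)\le h\,(N^{\rm in}T+C'N\ln^2N)+15 .$$

At a fixed input fraction, recurrence in these networks is worth at most $O(\ln^2N)$ extra steps of observation plus a bounded amount of information. This remains true when the correlation time diverges.

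As a next step, we show that the mean relaxation time also gives a lower bound. Call a stochastic matrix $P$ *homogeneous* if the permutations of neurons that preserve it act transitively.

**Theorem 2.** *Let $W=\lambda P$ with $P$ homogeneous and $\lambda\in[0,1]$. Let all neurons receive input, with $0<h\le1$, and let $a=(1-e^{-h})/(1-\lambda e^{-h})$ be the mean activity. Then, with an absolute constant $C$,*
$$(1-a)\,hN\bar\tau\;\le\;I(h)\;\le\;(1-a)\,hN\,(2T+C\ell\,\bar\tau).$$
*If $\bar\tau_c$ denotes $\bar\tau(h)$ at $\lambda=1$, then*
$$\tfrac1{10}\,hN(T+\bar\tau_c)\;\le\;\sup_\lambda I(h)\;\le\;hN(2T+C\ell\,\bar\tau_c).$$
*The last lower bound is achieved by a spike count, either at $\lambda=0$ or at $\lambda=e^{-h}$.*

Up to the logarithm, near-critical tuning improves on uncoupled neurons exactly when the observation time is shorter than $\bar\tau_c$. On a nearest-neighbor torus of dimension $d$, the standard return probabilities $\|P^s\|_F^2/N\asymp(1+s)^{-d/2}+1/N$ give

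$$\bar\tau_c\asymp\frac1{Nh}+\begin{cases}h^{-1/2},&d=1,\\ \ln(e/h),&d=2,\\ 1,&d\ge3.\end{cases}$$

Networks at the same distance to criticality can therefore differ in information by a power of $1/h$.

Let us now turn to the dynamic range, for which eigenvalues alone give a sharp answer. Fix an error threshold $\varepsilon\in(0,1/2)$ and a Weber fraction $\delta>0$. We define the *resolved dynamic range* $\Delta$ as the Lebesgue measure of

$$\{\theta\le0:\ \mathcal E(e^\theta,e^{\theta+\delta})\le\varepsilon\}.$$

Unlike the range in Ref. [3], it demands resolution at every input that it counts. One unit corresponds to 4.34 dB. With $\Phi$ the standard normal distribution function, set

$$z=\Phi^{-1}(1-\varepsilon),\qquad J=(2z/\delta)^2,\qquad\zeta=\pi^2/6 .$$

**Theorem 3.** *For every $\varepsilon$ and $\gamma>0$ there are $\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, let $N,T\ge1$, and let $\infty\ge t_1\ge\dots\ge t_N\ge1$ and $t_{N+1}=0$. Let $\Delta^*$ be the supremum of $\Delta$ over all linear networks of $N$ neurons, with any input set, that satisfy $\tau_j\le t_j$ for all $j$. Then*

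$$|\Delta^*-\Delta_0|\le\gamma\Delta_0+C\ln(NJ),\qquad \Delta_0=\min_{0\le k\le N}\Big\{\frac{\pi^2}{6}\frac kJ+\ln(T+t_{k+1})\Big\}.$$

*The lower bound is attained on a single interval of inputs.*

The formula is asymptotically exact when $\delta\to0$ and $\Delta_0\gg\ln(NJ)$. The largest eigenvalue controls only the term $k=0$. Once another term is smaller, moving that eigenvalue closer to one leaves $\Delta_0$ unchanged. Reaching $\Delta_0\ge D$ requires $t_{k+1}\ge e^{D-\zeta k/J}-T$ for every $k$. The least demanding spectrum is therefore a geometric hierarchy of timescales from $e^D$ down to the observation time, with $6J/\pi^2$ modes per factor $e$.

## Discussion

To summarize, finite-time discrimination in linear networks is limited by how many modes are slow. The reason is that the present activity descends from earlier activity along lineages that merge. Once only $k$ lineages remain, everything known about older input has passed through $k$ bits. A single critical mode keeps one lineage alive for a long time, but it does not prevent the others from merging into it.

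Our proofs build on several earlier ideas. The lineage representation is voter-model duality [10]. Densities of coalescing walks were determined on lattices by Bramson and Griffeath [11] and bounded through return probabilities for symmetric rates by Hermon et al. [12]. Lemmas 2 and 3 below need no symmetry or reversibility. Lemma 1 adapts a decision-tree argument [13]. The constant $\pi^2/6$ goes back to Fisher's dilution series [14] and also appears in cardinality sketches [15]. Our construction embeds such a series in a network, using slow units that store samples, as readout molecules do in Ref. [16]. Large numbers of slow modes have been studied as a dynamical regime [17,18], and the advantage of delay lines is known for memory in Gaussian networks [19].

It should be noted that our lower bounds assume noise-free access to the spikes. With readout noise, amplification is useful in itself, so the optimum found in Refs. [3,4] is consistent with our results. Stationarity also matters, because a slow mode helps only if the stimulus outlasts it. We do not treat inhibition, refractoriness or row sums above one, and we do not know whether the second logarithm in Theorem 1(a) is needed.

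To conclude, within this model class an estimate of the largest eigenvalue cannot establish that a network discriminates weak inputs well. One needs the distribution of relaxation times beyond the observation time.

## Methods

*Network model and lineages:* A *site* is a pair $(i,t)$. It is an input site if $i$ is an input neuron. Independently for each site $(i,t)$, choose $(j,t-1)$ as its parent with probability $w_{ij}$, and no parent with the remaining probability. We call these choices the *wiring*. Their law does not depend on $h$. Each input site receives an independent Poisson($h$) number of spikes. A site is active if it receives a spike or its parent is active, which reproduces the dynamics.

Following parents backwards from a site gives its *lineage*. Lineages are random walks with transition probabilities $p_s(y,y')=(W^s)_{yy'}$. They may die, and they move independently until they meet and merge. In the stationary state reached from silence, a site is active exactly if its lineage, including the site itself, contains a spike. Let $n(s)$ be the number of distinct lineages left at time $-s$ from the $N$ sites at time $0$.

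A *detector* is a set of input sites, and it *fires* if one of them receives a spike. Given the wiring, the state of any site is the state of a detector. Families of detectors will depend on the wiring alone and have finite expected size. We discard duplicates, as well as empty and infinite detectors, whose states are almost surely constant. We repeatedly use the following observation.

**Cut at depth $\sigma$.** The raster is determined by the wiring, the $n(\sigma)$ detectors of the lineage sites at time $-\sigma$, and at most $N^{\rm in}T+\sum_{s<\sigma}n(s)$ single-site detectors. The depth $\sigma$ may depend on the wiring.

*Information carried by detectors:*

**Lemma 1.** *The Fisher information about $\theta$ in the wiring and the states of a family of detectors is at most the expected number of detectors that fire.*

*Proof.* Condition on the wiring. Go through the sites in a fixed order, and inspect a site for spikes only if it belongs to a detector not yet known to fire. The record determines all detector states. Its score is a sum of martingale differences, and each inspection contributes information $h^2/(e^h-1)$. Since $2\sinh(h/2)\ge h$, this is at most $1-e^{-h}$, the probability that the inspection finds a spike. Every successful inspection fires a new detector. ∎

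*Merging of lineages:* Let $h\le1$ and $t=\lceil1/h\rceil$. Define

$$g_y=\sum_{s\ge0}e^{-2hs}\sum_{y'}p_s(y,y')^2,\qquad L=\ln\Big(1+\frac{\max_yg_y}{\bar\tau}\Big),\qquad\chi_s=\sum_{y'}\max_yp_s(y,y').$$

We have $\sum_yg_y=N\bar\tau$ and $1\le g_y\le2/h$, so $\ln2\le L\le2\ell$. For homogeneous networks, $L=\ln2$. We first show that, for every $y$,

$$\sum_{s\ge0}e^{-2hs}\sum_{y'}\frac{p_s(y,y')^2}{g_{y'}+\bar\tau}\le L.\tag{2}$$

Start two independent walks at $y$ and stop the pair with probability $1-e^{-2h}$ per step. Their successive meeting places $Y_0=y,Y_1,\dots$ form a Markov chain. After the last meeting it enters a cemetery state, where we set $g=0$. Because $g$ is the expected number of remaining meetings, its conditional mean drops by one at each step before absorption. By concavity, the conditional mean of $\ln(g+\bar\tau)$ drops by at least $1/(g_{Y_i}+\bar\tau)$. Summing over $i$ gives Eq. (2).

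**Lemma 2.** *Start $n$ lineages at distinct neurons, and let $b$ be a positive integer. Let either $\Xi=\sum_{s<b}\chi_s$ or, if $b\le t$, $\Xi=16e^2LN\bar\tau$. If $nb\ge8\Xi$, then the expected number of lineages after $b$ steps is at most $19n/20$.*

*Proof.* Run $n$ independent walks. Lineage $i$ follows walk $i$ and is removed when it dies or meets a remaining lineage with a smaller label. This realizes the merging lineages. Let $\mathcal R$ be the set removed within $b$ steps, and let $\rho_s(y)$ be the expected number of independent walks at $y$ at step $s$. If $\sum_y\rho_{b-1}(y)<3n/4$, deaths alone give $\mathbb E|\mathcal R|>n/4$. We may thus assume $\sum_y\rho_s(y)\ge3n/4$ for all $s<b$.

Give a meeting at $y$ at step $s$ the weight

$$v_s(y)=\frac1{\rho_s(y)+c_y},\qquad c_y=\frac{n\,(g_y+\bar\tau)}{16N\bar\tau},\qquad\text{so that }\sum_yc_y=\frac n8 .$$

Two walks that are at $y$ at step $s$ collect, from then on, the expected weight

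$$U_s(y)=\sum_{0\le r<b-s}\ \sum_{y'}p_r(y,y')^2\,v_{s+r}(y').$$

For both choices of $\Xi$,

$$\sum_y\rho_s(y)U_s(y)\le\Xi.\tag{3}$$

For the first choice, use $\sum_y\rho_s(y)p_r(y,y')^2\le\rho_{s+r}(y')\max_yp_r(y,y')$ and $v\rho\le1$. For the second, use $v\le1/c$, Eq. (2), and $e^{-2hr}\ge e^{-2}$ for $r<t$.

Let $Z_{ij}=Z_{ji}$ be the total weight of the meetings of walks $i\ne j$ at steps $s<b$, and let $Z_i=\sum_{j\ne i}Z_{ij}$. The inequality $\rho^2/(\rho+c)\ge\rho-c$ and Eq. (3) give

$$\sum_i\mathbb EZ_i=\sum_{s<b}\sum_yv_s\rho_s^2-\sum_y\rho_0U_0\ge nb\Big(\frac34-\frac18-\frac18\Big)=\frac{nb}2 .$$

Given walk $i$, the $Z_{ij}$ are independent, and their sum has mean at most $b$ because $v\rho\le1$. By the Markov property and Eq. (3),

$$\sum_i\mathbb EZ_i^2\le nb^2+\sum_{i\ne j}\mathbb EZ_{ij}^2\le nb^2+2\sum_{s<b}\sum_yv_s\rho_s^2U_s\le nb^2+2b\,\Xi\le\frac54nb^2 .$$

Whenever two walks meet, at least one of their labels belongs to $\mathcal R$. Hence $\sum_iZ_i\le2\sum_{i\in\mathcal R}Z_i$. The Cauchy–Schwarz inequality now gives $nb/2\le2\,(\mathbb E|\mathcal R|)^{1/2}(5nb^2/4)^{1/2}$, that is, $\mathbb E|\mathcal R|\ge n/20$. ∎

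*Proof of Theorem 1:* For (a), take $\Xi=16e^2LN\bar\tau\ge N$. While the current number $n$ of lineages exceeds $8\Xi/t$, run a block of $b=\lceil8\Xi/n\rceil\le t$ steps. Each block contains at most $nb\le9\Xi$ lineage sites. By Lemma 2 and Markov's inequality, more than $j$ blocks occur with probability at most $(19/20)^j\min(N,t)$. The expected number of blocks is therefore $O(\ell)$. After the last block, $t$ further steps contain at most $8\Xi$ sites. Thus

$$\mathbb E\sum_{s<t}n(s)\le C\ell L\,N\bar\tau.\tag{4}$$

Since $n(s)$ is nonincreasing, $n(t)\le h\sum_{s<t}n(s)$. A single site fires with probability at most $h$. Lemma 1, applied to the cut at depth $t$, gives $I\le hN^{\rm in}T+2h\,\mathbb E\sum_{s<t}n(s)$, and (a) follows.

For (b), the maximal total variation distance between rows of $P^s$ is submultiplicative in $s$. Hence $\chi_s\le1+N2^{-\lfloor s/t_{\rm mix}\rfloor}$ and $\sum_{s<b}\chi_s\le b+2Nt_{\rm mix}$. While $n\ge16$, Lemma 2 therefore applies with $b=\lceil32Nt_{\rm mix}/n\rceil$. Each block contains at most $33Nt_{\rm mix}$ sites, and the expected number of blocks is $O(\ln(eN))$. Cut after the last block, where at most 15 lineages remain, and apply Lemma 1. ∎

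*Proof of Theorem 2:* For $\lambda=1$ all neurons are active and $I=0$, so let $\lambda<1$ and $r=\lambda e^{-h}$. Homogeneity makes $P$ doubly stochastic. We can write

$$s(t+1)=(1-e^{-h})\mathbf 1+rP\,s(t)+\xi(t+1),$$

where the noises $\xi_i(t)$ are uncorrelated and share a variance $\nu$. The covariance matrix of $s(t)$ is $\nu\sum_{k\ge0}r^{2k}P^k(P^k)^{\top}$. Its trace gives $a(1-a)=\nu\bar\tau$. The spike count in one step thus has variance $Na(1-a)/[\bar\tau(1-r^2)]$. Its mean is $Na$, with $da/dh=(1-a)/(1-r)$. The Cramér–Rao inequality yields

$$I\ge\frac{h^2}{1-e^{-h}}\,(1+r)(1-a)N\bar\tau\ge(1-a)\,hN\bar\tau .$$

For the upper bound, reveal the wiring and the states of the lineage sites at depth $t=\lceil1/h\rceil$. To bound their information, split the input into a revealed part of fixed rate $h/2$ and a remainder whose rate carries the parameter. Apply Lemma 1 to the detectors that the first part leaves silent. Passing from the logarithm of the remaining rate to $\theta$ multiplies the information by 4.

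Whether a site lies on one of the lineages depends only on later wiring, and is thus independent of its state. The information so far is therefore at most $4\,\mathbb En(t)\,[1-a(h/2)]$. Since $1-a(h)=(1-\lambda)/(e^h-\lambda)$, we have $1-a(h/2)\le3[1-a(h)]$.

Now proceed forward in time through the remaining lineage sites and the raster. Inspect a site only if it has no active parent. By the same independence, this has probability $1-\lambda a=e^h(1-a)$. Each site thus contributes on average $(1-a)h^2/(1-e^{-h})\le2h(1-a)$. Equation (4) with $L=\ln2$ and the bound $n(t)\le h\sum_{s<t}n(s)$ complete the upper bound.

For the supremum over $\lambda$, the upper bound follows from $\bar\tau\le\bar\tau_c$. At $\lambda=0$, the total spike count has information $NTh^2/(e^h-1)\ge hNT/2$. At $\lambda=e^{-h}$, we have $1-a=1/(1+e^h)\ge1/4$. Moreover, $\|P^s\|_F$ is nonincreasing, so pairing the terms $2s$ and $2s+1$ of $\bar\tau_c$ gives $\bar\tau\ge\bar\tau_c/2$. Finally, $\max(T/2,\bar\tau_c/8)\ge(T+\bar\tau_c)/10$. ∎

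## Supplementary Information

We prove Theorem 3. Its upper bound combines Lemmas 3 and 4, and its lower bound is a construction.

### Eigenvalues bound the number of surviving lineages

**Lemma 3.** *Let $0\le k<N$ and $\tau_{k+1}<\infty$. The first depth $\sigma$ with $n(\sigma)\le k$ satisfies $\mathbb E\sigma\le CN^5\tau_{k+1}$, with $C$ absolute.*

*Proof.* Let $s=\lceil2\tau_{k+1}\ln(8N^2)\rceil$, so that $|\lambda_j|^s\le1/(8N^2)$ for $j>k$. Set $Q(x)=\prod_{j>k}(x-\lambda_j^s)$ and $b=s(N-k)$. By Schur triangularization and the Cayley–Hamilton theorem, $Q(W^s)$ vanishes on a subspace of dimension $N-k$. It therefore has rank at most $k$. All powers of $W$ have row sums at most one. Hence every row of $W^b-Q(W^s)$ has $\ell^1$ norm at most $(1+1/(8N^2))^N-1\le1/(4N)$.

Take any $k+1$ lineages, and let $q_0,\dots,q_k$ be their rows in $W^b$. The corresponding rows of $Q(W^s)$ are linearly dependent. Relabel so that the coefficient of largest modulus belongs to row $0$. Then, entrywise,

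$$q_0\le q_1+\dots+q_k+e\qquad\text{with }\|e\|_1\le1/4 .$$

If $\|q_0\|_1\le1/2$, lineage $0$ dies within $b$ steps with probability at least $1/2$. Otherwise $f=\min(q_0,\sum_{i\ge1}q_i)$ has mass at least $1/4$, and

$$\sum_{i\ge1}\langle q_0,q_i\rangle\ge\|f\|_2^2\ge\frac1{16N}.$$

Some pair then merges within $b$ steps with probability at least $1/(16N^2)$. In both cases, each block of $b$ steps removes a lineage with at least this probability as long as more than $k$ remain. Thus $\mathbb E\sigma\le16N^3b\le CN^5\tau_{k+1}$. ∎

### Range covered by a given number of detectors

**Lemma 4.** *For every $\varepsilon$ and $\gamma>0$ there are $\delta_0,C>0$ such that the following holds for $\delta\le\delta_0$. If the raster is determined by the wiring, at most $k$ detectors, and further single-site detectors of expected number at most $S$, then*
$$\Delta\le(1+\gamma)\,\zeta k/J+\ln(1+S)+C .$$

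Cutting at the depth of Lemma 3, or at depth $0$ if $k=N$, gives $S\le CN^6(T+t_{k+1})$. Lemma 4 then yields the upper bound of Theorem 3.

*Proof.* We construct a better informed observer whose error can be computed.

*1. A kernel.* Fix a large $R\ge2$. For $0<t\le y$, let

$$\Psi(t,y)=\frac{y\,e^t\,\mathbf 1\{t>y/R\}}{e^y-e^{y/R}}\quad(y\le R),\qquad\Psi(t,y)=2\cdot\mathbf 1\{t>y/2\}\quad(y>R),$$

and let $\Psi=0$ for $t>y$. Then $\int\Psi\,dt=y$, and $\Psi$ vanishes outside $[y/R,y]$. For $y\le R$, convexity gives $\Psi\le\frac R{R-1}\,ye^t/(e^y-1)$. Consequently $\Psi\le3R$, and

$$\omega(t):=\int\Psi(t,y)^2\frac{dy}y\le\Big(\frac R{R-1}\Big)^2\omega_*(t)+3\cdot\mathbf 1\{t>R/2\},\qquad\omega_*(t)=\int_t^\infty\frac{y\,e^{2t}\,dy}{(e^y-1)^2}.$$

Exchanging integrals shows $\int\omega_*e^{-t}dt=\int_0^\infty y\,dy/(e^y-1)=\zeta$. Using $1-e^{-t}\le1-e^{-y}$ and $y/(1-e^{-y})\le1+y$, we also find $(1-e^{-t})\,\omega_*(t)\le3/4+t/2$. Thus, as $R\to\infty$ and uniformly in $c\ge1$,

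$$\int\omega\,e^{-t}dt\le\zeta+o_R(1),\qquad\int\omega\,(1-e^{-t})\,c\,e^{-ct}dt\le\frac54+o_R(1).\tag{5}$$

Note that $5/4<\zeta$.

*2. A profile for each detector.* Fix the wiring. Give each site $x$ in the union of the detectors a unit-rate Poisson process on an auxiliary axis $u>0$. Its spikes at input $h$ are the points below level $h$. Call $x$ *open* at level $u$, written $O_x(u)=1$, if some detector containing $x$ has no point below $u$.

Choose a smallest detector $A_x\ni x$, and let $m_x=|A_x|$. For $A\ni x$, set

$$q_{x,A}(u)=\begin{cases}e^{-m_xu},&A=A_x,\\(1-e^{-m_xu})\,e^{-|A|u},&A\ne A_x.\end{cases}$$

If $x$ is open, then either $A_x$ is silent, or another $A\ni x$ is silent while $A_x\setminus A$ has a point. Hence $\mathbb EO_x(u)\le\sum_{A\ni x}q_{x,A}(u)$.

With $\psi_x(u,\theta)=\Psi(m_xu,m_xe^\theta)$ and $y_A=|A|e^\theta$, define

$$\kappa_A(\theta)=\sum_{x\in A}\int\psi_x(u,\theta)^2q_{x,A}(u)\,du+R^{-4}y_A^2e^{-y_A/2R}.$$

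We have $\int\psi_x^2\,d\theta=\omega(m_xu)$. By Eq. (5) with $c=|A|/m_x$, each $x\in A$ contributes at most $(\zeta+o_R(1))/|A|$ to $\int\kappa_A\,d\theta$. The last term contributes $4/R^2$. Therefore

$$\int\kappa_A\,d\theta\le\zeta+o_R(1).\tag{6}$$

For a single-site detector and $\theta\le1$, we also have $\kappa_A(\theta)\le C_Re^\theta$.

Let $\mathcal K=\mathbb E\sum_A\kappa_A$, averaged over the wiring. For given $\theta$, put $h=e^\theta$, $h'=he^\delta$ and $d^2=\delta\int_\theta^{\theta+\delta}\mathcal K$. We claim that, for fixed $R$ and $\delta\to0$,

$$\mathcal E(h,h')\ge\Phi(-d/2)-o(1),\tag{7}$$

uniformly over all families and all $\theta$ with $d\le2z$. Steps 3 and 4 prove this.

*3. The better informed observer.* Let $\varphi_x(u)=\int_\theta^{\theta+\delta}\psi_x(u,\theta')\,d\theta'$. It is supported in $[0,h']$ and has integral $h'-h$. It is bounded by $\eta=3R\delta$, which we take below $1/2$. For $\alpha\in[0,1]$, let $\mathbb E_\alpha$ refer to the usual wiring and to point intensities $(1-\varphi_x)^\alpha$ on $[0,h']$. Then $\alpha=0$ realizes the input $h'$, and $\alpha=1$ realizes $h$.

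Show the observer the wiring and all points that arrive at open sites, with their levels. Other points change no detector, so this record determines the raster and all $O_x$. Its likelihood ratio of $\alpha=1$ to $\alpha=0$ is that of a finite jump process,

$$\Lambda=\prod_{\text{recorded }(x,u)}(1-\varphi_x(u))\ \exp\Big(\sum_x\int\varphi_xO_x\,du\Big),$$

and $\mathcal E\ge\frac12\mathbb E_0\min(1,\Lambda)$. Dividing $\Lambda^\alpha$ by the likelihood ratio of $\alpha$ to $0$ gives

$$\mathbb E_0\Lambda^\alpha=\mathbb E_\alpha\exp\Big(-\sum_x\int\big[1-\alpha\varphi_x-(1-\varphi_x)^\alpha\big]O_x\,du\Big).$$

The bracket equals $\frac12\alpha(1-\alpha)\varphi_x^2\,(1+O(\eta))$. With $V=\sum_x\int\varphi_x^2O_x\,du$, the right-hand side is thus $\mathbb E_\alpha e^{-\alpha(1-\alpha)V/2}+O(\eta)$. The inequality $\varphi_x^2\le\delta\int_\theta^{\theta+\delta}\psi_x^2$ shows that $\mathbb E_0V\le d^2$.

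Next, obtain the process $\alpha$ from the process $0$ by thinning. This can only open sites, so it increases $V$. It opens $x$ at level $u$ with probability at most

$$\sum_{A\ni x}\big(e^{-(1-\eta)|A|u}-e^{-|A|u}\big)\le\eta\sum_{A\ni x}|A|u\,e^{-|A|u/2}.$$

Integrate this against $\psi_x^2$ and sum over $x$. By the bound and the support of $\Psi$, the result is at most $9R^2\eta\sum_Ay_A^2e^{-y_A/2R}\le9R^6\eta\sum_A\kappa_A$. The mean increase of $V$ is therefore at most $9R^6\eta\,d^2$, and

$$\mathbb E_0\Lambda^\alpha=\mathbb E_0e^{-\alpha(1-\alpha)V/2}+O(\delta).\tag{8}$$

*4. The Gaussian error.* We use the classical fact that these moments determine the error [20], and include the argument. Let $\Lambda'=\exp(\sqrt V\,\mathcal N-V/2)$, with $V$ distributed as under $\mathbb E_0$ and $\mathcal N$ an independent standard normal variable. Both $\Lambda$ and $\Lambda'$ have mean one. By Eq. (8), their $\alpha$-th moments differ by $O(\delta)$.

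The functions $x^\alpha/(1+x)$ with $0<\alpha<1$ span a dense subspace of $C_0(0,\infty)$. Indeed, if a finite signed measure annihilates them, analytic continuation to $\operatorname{Re}\alpha=1/2$ and uniqueness of the Fourier transform in $\ln x$ show that it vanishes. So, for any $\beta>0$, a fixed finite combination of powers $x^\alpha$ approximates $\min(1,x)$ within $\beta(1+x)$. It follows that

$$\tfrac12\mathbb E_0\min(1,\Lambda)=\tfrac12\mathbb E\min(1,\Lambda')+o(1)=\mathbb E_0\Phi(-\sqrt V/2)+o(1).$$

The function $v\mapsto\Phi(-\sqrt v/2)$ is decreasing and convex. Jensen's inequality and $\mathbb E_0V\le d^2$ prove Eq. (7).

*5. Integrating over inputs.* Fix a small $\beta>0$. By Eq. (7), for small $\delta$ every $\theta$ counted in $\Delta$ satisfies $d^2\ge(1-\beta)4z^2$. Equivalently, the average of $\mathcal K$ over $[\theta,\theta+\delta]$ is at least $(1-\beta)J$.

For $\theta\le-\ln(1+S)-C$, the single sites contribute at most $\beta J$ to this average. By Eq. (6), the contribution of the other detectors has integral at most $(\zeta+o_R(1))k$. Hence

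$$\Delta\le\frac{(\zeta+o_R(1))\,k}{(1-2\beta)J}+\ln(1+S)+C .$$

Choosing first $R$ and $\beta$, and then $\delta_0$, proves the lemma. ∎

### Networks that attain the bound

We may assume $\gamma<1/4$. The constants $\rho,B,r$ below depend only on $\gamma$, and error terms refer to $\delta\to0$.

*1. Modules.* A module of scale $m\ge r$ consists of a source and $n=\lceil(1+\gamma)\rho J/\zeta\rceil$ holders.

- The source is a chain of $r$ input neurons. Each has self-coupling $1-r/m$ and, except for the first, weight $r/m$ from its predecessor.
- A holder receives no external input. It has self-coupling $1-\eta$ and weight $\eta=1/(J^3m)$ from the last source neuron.

The connectivity is triangular, so all relaxation times of the module are at most $J^3m$.

The lineage of a holder waits for a geometric time and then spends $mU$ steps in the source. Here $mU$ is a sum of $r$ independent geometric variables, with $\mathbb EU=1$ and $\operatorname{Var}U\le1/r$. Two independent lineages are in the source simultaneously with probability at most $2\eta m$. Up to total variation $n^2\eta m=O(1/J)$, the holders at a given time are therefore independent. Each is active with probability $f(\theta)=1-\mathbb Ee^{-yU}$, where $y=me^\theta$.

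*2. Discrimination by modules.* We have $|f''|\le1$. As $r\to\infty$, the ratio $f'^2/[f(1-f)]$ converges to $y^2/(e^y-1)$, uniformly for $|\ln y|\le B$. This limit has integral $\zeta$ with respect to $\ln y$. For scales $m_j=e^{j\rho}$, we can thus choose $\rho$ small and $B$ large, and then $r$ large, so that

$$\Sigma:=\sum_{|j\rho+\theta|\le B}\frac{f_j'^2}{f_j(1-f_j)}\ge\frac{\zeta}{\rho\,(1+\gamma/2)}$$

whenever all modules in the sum are present.

Count their active holders with weights $f_j'/[f_j(1-f_j)]$. Between $\theta$ and $\theta+\delta$, the mean of this count shifts by $n\delta\Sigma\,(1+O(\delta))$. Its variance is $n\Sigma\,(1+O(\delta))$ at both inputs. By the Berry–Esseen theorem, a threshold at the midpoint errs with probability

$$\Phi\big(-\delta\sqrt{n\Sigma}/2\big)+o(1)\le\Phi\Big(-z\sqrt{\tfrac{1+\gamma}{1+\gamma/2}}\Big)+o(1)<\varepsilon,$$

uniformly in $\theta$.

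*3. Covering an interval.* Let $\Delta_1=(1-2\gamma)\Delta_0-4\ln J$. Use one module for each $j$ with

$$\max(r,\,T/J^2)\le m_j\le e^{\Delta_1},$$

and add one uncoupled input neuron. By Chebyshev's inequality, the spike count of this neuron separates $h\le1$ from $he^\delta$ with error $O(J/(Th))$. It thus covers $e^{-B}J^2/T\le h\le1$. Together with the modules, it covers every $\theta\in[-\Delta_1+B,\,-\ln r-B]$. This interval has length at least $(1-2\gamma)\Delta_0-C\ln J$.

*4. Checking the spectrum.* Fix $0\le k\le N$ with $t_{k+1}<\infty$. A module that contains a relaxation time above $t_{k+1}$ has $m_j\ge(T+t_{k+1})/(2J^3)$. By the definition of $\Delta_0$,

$$\Delta_1\le(1-2\gamma)\,\zeta k/J+\ln(T+t_{k+1})-4\ln J .$$

For large $J$, there are thus at most $(1-2\gamma)\zeta k/(\rho J)$ such modules. Each has $n+r\le(1+2\gamma)\rho J/\zeta$ neurons, so together they have at most $(1-4\gamma^2)k$.

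For $k=N$, this shows that the modules use fewer than $N$ neurons, which leaves room for the uncoupled input neuron. All remaining neurons are left uncoupled and have relaxation time one. For $k<N$, it shows that at most $k$ relaxation times exceed $t_{k+1}$, that is, $\tau_{k+1}\le t_{k+1}$. The network is therefore admissible. Replacing $\gamma$ by $\gamma/2$ completes the proof of Theorem 3. ∎
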